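\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\X}{\mathcal X}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hyp}{{}_2F_1}

\title{Cauchy and Jones--Pewsey copulas for any number of angles, subspaces or rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trivariate wrapped Cauchy copula of Kato, Ley, Loizidou and Mardia has an explicit normalizing constant. We extend their theorem to any number $d$ of variables, to any real shape exponent, and to variables on circles, spheres, real or complex Grassmannians, rotation groups or unitary groups. The density is a product of powers of two determinants. It has one further parameter for each variable, and these must be distinct. The normalizing constant factors into an elementary product and $d-1$ bivariate constants, which on the torus are Gauss hypergeometric functions. With exponent one the constant is elementary, all marginals stay in the family, and all univariate conditionals are Cauchy. With other exponents one variable is singled out. The marginals containing it stay in the family, and on the circle its law given any of the others is Jones--Pewsey. A companion family has von Mises, matrix Fisher or Bingham marginals with proportional parameters. It is closed under marginalization and, up to M\"obius maps, under conditioning.
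\end{abstract}

\section{Introduction}

Many measurements take values in a compact manifold. Examples are the torsion angles of a protein, axes and planes in geology, the orientations of crystals, and the shapes of planar figures \cite{MJ}. When several are recorded together, their dependence can be described by a copula, meaning here a joint distribution with uniform marginals \cite{JPK,Jupp}. Positive functions on a product of manifolds are easy to write down. Few of them can be normalized, marginalized and conditioned explicitly.

For two angles, the wrapped Cauchy model of \cite{K09,KP} allows all three operations. For three angles, Kato, Ley, Loizidou and Mardia \cite[Theorem 1]{KLLM} found the trivariate wrapped Cauchy copula (TWCC), whose normalizing constant is algebraic and whose univariate conditionals are wrapped Cauchy. They left the extension to more angles open. Two recent families cover tori of any dimension. The projected normal copula of Kato, Mastrantonio and Ishikawa \cite{KMI} has a parameter for every pair and is closed under marginalization, but its density is in general a multiple integral. The one-factor circulas of Carri\`ere, Lh\'eritier and Cazals \cite{CLC} have closed forms for von Mises and wrapped Cauchy binding densities and are also closed under marginalization; their conditionals are ratios of two such densities. Both families are specific to angles.

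We show that the theorem of \cite{KLLM} depends neither on the Cauchy shape nor on the circle. It is the case of three angles and exponent $s=1$ of Theorem~\ref{main}, which gives a copula with the following features.
\begin{enumerate}
\item[(i)] The exponent $s$ is any real number, and the number $d$ of variables is arbitrary. The $d$-fold normalizing integral factors into bivariate ones. On the torus, one chosen angle has a Jones--Pewsey law of the same shape given any subset of the others.
\item[(ii)] The variables may be real or complex subspaces, possibly of different dimensions, or rotations, unitary matrices or unit vectors. For $s=1$ the constant is elementary on all these spaces, and every univariate conditional belongs to the Cauchy family of the space.
\item[(iii)] For three complex subspaces, such as planar shapes, the three pairwise dependence parameters are limited only by triangle inequalities. In the TWCC, one of them is determined by the other two.
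\end{enumerate}
The same calculation gives a $d$-variate law with von Mises marginals of prescribed distinct concentrations, all of whose univariate conditionals are M\"obius transforms of von Mises laws. It also gives matrix versions of this law.

The algebraic step in our proofs is classical. It is the tangential Schur algorithm for Pick matrices, built on the Blaschke--Potapov factors \cite{Pot,KS}. These factors also define the Yang--Baxter maps on Grassmannians of Goncharenko and Veselov \cite{GV}. Sasada and Uozumi \cite{SU} and Ko{\l}odziejek et al.\ \cite{KLPW} studied Yang--Baxter maps of the half-line that preserve independence. The Bessel and hypergeometric laws in their work suggested looking for similar weights on compact spaces.

Section~\ref{s:review} recalls the low-dimensional models and describes the sample spaces. Section~\ref{s:def} contains the main theorem and the marginal distributions. Conditionals, simulation and modes are treated in Section~\ref{s:prop}, and the likelihood in Section~\ref{s:est}. Section~\ref{s:var} gives the von Mises family and, for projective spaces, a converse to the marginalization property. Section~\ref{s:disc} discusses the limits of the results.

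\section{Cauchy distributions and copulas in low dimension}\label{s:review}

All densities are taken with respect to uniform probability measures, so no powers of $2\pi$ appear. The Jones--Pewsey family \cite{JP} on the circle has densities proportional to
\[
\{1-a\cos(u-\mu)\}^{-s},\qquad |a|<1,\quad s\in\R .
\]
It contains the wrapped Cauchy ($s=1$) and cardioid ($s=-1$) laws, and it has the von Mises law as a limit. The bivariate wrapped Cauchy copula has density $(1-\rho^2)/|z_1-\rho z_2|^2$, where $z_j=e^{{\rm i}u_j}$ and $|\rho|<1$. In the same notation, Theorem~1 of \cite{KLLM} says that
\begin{equation}\label{twcc}
\frac{\{\phi_1^4+\phi_2^4+\phi_3^4-2\phi_1^2\phi_2^2-2\phi_1^2\phi_3^2-2\phi_2^2\phi_3^2\}^{1/2}}{|\phi_1z_1+\phi_2z_2+\phi_3z_3|^2}
\end{equation}
is a probability density when the $\phi_j$ are nonzero reals and one $|\phi_j|$ exceeds the sum of the other two.

To treat other sample spaces, we regard an observation $x$ as a $k$-dimensional subspace of $\C^n$, with $0<k<n$. A real subspace is identified with its complex span, and an angle $u$ with the line through $(\cos\frac u2,\sin\frac u2)'$. Let $V_x$ be an $n\times k$ matrix whose columns are an orthonormal basis of $x$, and let $P_x=V_xV_x^*$. For an invertible matrix $g$, a scalar $b$ and a fixed $\nu>0$, put
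\[
N(g,x)=\det(V_x^*g^*gV_x),\qquad
J(g,x)=\left\{\frac{|\det g|^{2k/n}}{N(g,x)}\right\}^{\nu},\qquad
B(b,x)=I+(b-1)P_x .
\]
The matrix $B(b,x)$ multiplies $x$ by $b$ and is the identity on $x^\perp$. Since $hV_x=V_{hx}H$ with $|\det H|^2=N(h,x)$, we have the chain rules
\begin{equation}\label{chain}
N(gh,x)=N(g,hx)N(h,x),\qquad J(gh,x)=J(g,hx)J(h,x).
\end{equation}

Fix a group $G\subset GL_n(\C)$, the number $\nu$, and a field $\F\in\{\R,\C\}$. We call a compact set $\X$ of $k$-dimensional subspaces, with a probability measure $\sigma$, a \emph{M\"obius space} if
\begin{enumerate}
\item[(M1)] $G$ maps $\X$ to itself, and the unitary elements of $G$ act transitively on $\X$;
\item[(M2)] $B(b,x)\in G$ for all $x\in\X$ and $b\in\F\setminus\{0\}$;
\item[(M3)] $\int\psi(gx)J(g,x)\,d\sigma(x)=\int\psi\,d\sigma$ for all $g\in G$ and all continuous $\psi$.
\end{enumerate}
By (M3), $\sigma$ is invariant under the unitary elements of $G$, and we call it uniform. We call the elements of $G$ M\"obius maps, and the functions $J(g,\cdot)$ the \emph{Cauchy densities} of $\X$. In the following examples these are familiar distributions.

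\begin{center}
\begin{tabular}{lcccl}
\toprule
Sample space & $(n,k)$ & $\nu$ & $\F$ & Cauchy family\\
\midrule
circle & $(2,1)$ & $1$ & $\R$ & wrapped Cauchy\\
$k$-planes in $\R^n$ & $(n,k)$ & $n/2$ & $\R$ & matrix angular central Gaussian \cite{Chi}\\
$k$-planes in $\C^n$ & $(n,k)$ & $n$ & $\C$ & its complex version \cite{Wro}\\
$U(m)$ & $(2m,m)$ & $m$ & $\R$ & Poisson kernel \cite{Hua}\\
$SO(m)$, $m\ge2$ & $(2m,m)$ & $(m-1)/2$ & $\R$ & its real version\\
sphere $S^m$, $m\ge1$ & $(2k,k)$ & $m/k$ & $\R$ & spherical Cauchy \cite{KM}\\
\bottomrule
\end{tabular}
\end{center}

The Jacobians behind the table are classical. We derive them in the form needed here.

\begin{lem}\label{examples}
Each space in the table is a M\"obius space. For the Grassmannians one can take $G=GL_n(\F)$ for every $k$.
\end{lem}

\begin{proof}
Let $\sigma$ be the normalized invariant volume. For (M3) we must show that $J(g,x)$ is the absolute Jacobian of $x\mapsto gx$. Both obey the chain rule and equal $1$ for unitary $g$. Given (M1), we may therefore assume $gx=x$. In an orthonormal basis adapted to $x\oplus x^\perp$, the matrix $g$ is then block upper triangular with diagonal blocks $g_1,g_2$, and $N(g,x)=|\det g_1|^2$. Subspaces near $x$ are column spaces of matrices $\binom IZ$. In this chart the derivative of $g$ at $x$ is $Z\mapsto g_2Zg_1^{-1}$.

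\emph{Grassmannians, including the circle.} Conditions (M1) and (M2) are clear. With $\beta=\dim_\R\F$, the Jacobian is $|\det g_2|^{\beta k}|\det g_1|^{-\beta(n-k)}$. This equals $J(g,x)$ for $\nu=\beta n/2$.

\emph{Unitary and rotation groups.} Identify $U$ with its graph $\{(v,Uv)\}$, and put $\Omega=\diag(I_m,-I_m)$. The graphs of unitary matrices are exactly the $m$-dimensional subspaces on which the form $\Omega$ vanishes. Let $G$ consist of the $g$ with $g^*\Omega g=\mu\Omega$ for some real $\mu\ne0$. For $SO(m)$, keep the real $g$ that preserve this component of $O(m)$. The matrices $\diag(I,U)$ give (M1).

In the basis $(V_x,\Omega V_x)$ the form has matrix $\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$, and $B(b,x)=\diag(bI,I)$ multiplies it by $b$. As $B(b,x)$ fixes $x$, it preserves the component of $x$. This gives (M2). In the same basis the chart consists of the $Z$ with $Z^*=-Z$, and $g_1^*g_2=\mu I$. The Jacobian of $Z\mapsto\mu(g_1^{-1})^*Zg_1^{-1}$ is $(|\mu|^m|\det g_1|^{-2})^\nu$, with $\nu=m$ on skew-Hermitian matrices and $\nu=(m-1)/2$ on real skew-symmetric ones. This is $(|\det g_2|/|\det g_1|)^\nu=J(g,x)$.

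\emph{Spheres.} Take Clifford matrices, that is, a linear map $E$ from $\R^{m+1}$ to Hermitian matrices of some size $2k$ with $E(y)E(y')+E(y')E(y)=2\langle y,y'\rangle I$. Identify $y\in S^m$ with the $k$-dimensional eigenspace of $E(y)$ for the eigenvalue $1$. Let $G$ be generated by the matrices $B(b,x)=\alpha I+\alpha'E(x)$, where $b\in\R\setminus\{0\}$, $\alpha=(b+1)/2$ and $\alpha'=(b-1)/2$.

On the subspace $y$, the matrix $B(b,x)$ acts as $E(\xi)$, where $\xi=\alpha y+\alpha'x\ne0$. The matrix $E(\xi)/|\xi|$ is unitary and conjugates $E(y)$ to $E(y')$, with $y'=2\langle y,\xi\rangle\xi/|\xi|^2-y$. Hence $B(b,x)y=y'$ and $J(B(b,x),y)=(|b|/|\xi|^2)^m$. For $b=-1$, the matrix $B(b,x)$ is unitary and $y'=2\langle y,x\rangle x-y$. These isometries carry any point to any other, which gives (M1). For $b\neq-1$, the identity $2\alpha\langle y,\xi\rangle=|\xi|^2+b$ gives $y'=(\alpha'x+b\xi/|\xi|^2)/\alpha$. This map is conformal with scale factor $|b|/|\xi|^2$. So (M3) holds for the generators, and by \eqref{chain} for all of $G$.
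\end{proof}

\section{Our proposal: the determinant copula}\label{s:def}

Let $\X_1,\dots,\X_d$ be M\"obius spaces with the same $G$, $\nu$ and $\F$. Write $k_i$ for the dimension of the subspaces in $\X_i$, and $\sigma_i$ for the uniform measure. For $x=(x_1,\dots,x_d)$, abbreviate $V_i=V_{x_i}$ and $P_i=P_{x_i}$. Given distinct $q_1,\dots,q_d\in\F$ with positive real parts, put
\[
\gamma_{ij}=\frac{2(\re q_i\,\re q_j)^{1/2}}{\bar q_i+q_j},\qquad
b_{ij}=\frac{q_j-q_i}{q_j+\bar q_i},\qquad r_{ij}=|b_{ij}| .
\]
Then $|\gamma_{ij}|^2=1-r_{ij}^2$, and $0<r_{ij}=r_{ji}<1$ for $i\ne j$. For $S\subset\{1,\dots,d\}$, define a block determinant and a constant by
\[
D_S(x)=\det\bigl[\gamma_{ij}V_i^*V_j\bigr]_{i,j\in S},\qquad
R_S=\prod_{i<j,\ i,j\in S}r_{ij}^{\,2\nu k_ik_j/n},
\]
with $D_\emptyset=1$, and put $c_S=R_SD_S^{-\nu}$. The determinant does not depend on the choice of bases. We have $D_{\{i\}}=1$ and
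\begin{equation}\label{pair}
D_{\{i,j\}}(x_i,x_j)=\det\{I-(1-r_{ij}^2)V_j^*P_iV_j\}=N(B(b_{ij},x_i),x_j).
\end{equation}
Finally, let $L=\{1,\dots,d-1\}$ and
\[
F_j(s)=\int D_{\{j,d\}}(x_j,x_d)^{-\nu s}\,d\sigma_j(x_j),\qquad j\in L .
\]
By (M1), this bivariate constant does not depend on $x_d$.

\begin{thm}\label{main}
Let $d\ge2$, and let $\X_1,\dots,\X_d$ be M\"obius spaces with the same $G$, $\nu$ and $\F$. Let $q_1,\dots,q_d\in\F$ be distinct with positive real parts, and let $s\in\R$. Then
\begin{equation}\label{dens}
f(x)=\frac{R_L}{\prod_{j\in L}F_j(s)}\;D_{\{1,\dots,d\}}(x)^{-\nu s}\,D_L(x)^{-\nu(1-s)}
\end{equation}
is a positive continuous probability density on $\X_1\times\dots\times\X_d$ with uniform univariate marginals. Its constant has the following closed forms.
\begin{enumerate}
\item[(i)] For $s=1$,
\[
f(x)=\prod_{1\le i<j\le d}\left|\frac{q_j-q_i}{q_j+\bar q_i}\right|^{2\nu k_ik_j/n}
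\Bigl(\det\bigl[\gamma_{ij}V_i^*V_j\bigr]_{i,j=1}^d\Bigr)^{-\nu}.
\]
\item[(ii)] For lines in $\F^n$, $F_j(s)=\hyp(\nu s,\nu/n;\nu;1-r_{jd}^2)$. For $S^m$, $F_j(s)=\hyp(ms,m/2;m;1-r_{jd}^2)$.
\end{enumerate}
In particular, for distinct $q_i>0$ and any real $s$, a copula density on the $d$-torus is
\begin{equation}\label{torus}
f(u)=\frac{\prod_{i<j<d}r_{ij}}{\prod_{j<d}\hyp(s,\frac12;1;1-r_{jd}^2)}\;\frac{\Delta_{d-1}^{\,s-1}}{\Delta_d^{\,s}},
\qquad
\Delta_p=\det\left[\frac{2\sqrt{q_iq_j}}{q_i+q_j}\cos\frac{u_i-u_j}2\right]_{i,j=1}^p .
\end{equation}
\end{thm}

\begin{proof}
We first remove variables from the determinant, and then integrate.

\emph{Step 1: removing one variable.} Fix $i\in S$. For $j\in S\setminus\{i\}$, put $B_j=B(b_{ij},x_i)$ and $x_j'=B_jx_j$. Direct multiplication gives
\[
1-\bar b_{ij}b_{il}=\frac{(q_i+\bar q_i)(\bar q_j+q_l)}{(\bar q_j+q_i)(\bar q_i+q_l)}=\frac{\gamma_{ji}\gamma_{il}}{\gamma_{jl}},
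\qquad B_j^*B_l=I-(1-\bar b_{ij}b_{il})P_i .
\]
The $(i,i)$ block of the matrix defining $D_S$ is the identity. Its Schur complement therefore has blocks
\begin{equation}\label{schur}
\gamma_{jl}V_j^*V_l-\gamma_{ji}\gamma_{il}V_j^*P_iV_l=\gamma_{jl}(B_jV_j)^*(B_lV_l).
\end{equation}
Write $B_jV_j=V_{x_j'}H_j$, where $|\det H_j|^2=N(B_j,x_j)$. Taking determinants yields
\begin{equation}\label{one}
D_S(x)=D_{S\setminus\{i\}}(x')\prod_{j\in S\setminus\{i\}}N(B_j,x_j).
\end{equation}
By induction, every $D_S$ is positive. So $f$ is positive and continuous.

\emph{Step 2: removing several variables.} List the elements of $S$ in any order. For $j\notin S$ we define matrices $\Theta_{j|S}$ and subspaces $x_j^S=\Theta_{j|S}x_j$ recursively. Start with $\Theta_{j|\emptyset}=I$. If $S'$ is the list $S$ followed by $i$, put
\begin{equation}\label{theta}
\Theta_{j|S'}=B(b_{ij},x_i^S)\,\Theta_{j|S}.
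\end{equation}
By (M1) and (M2), $\Theta_{j|S}\in G$ and $x_j^S\in\X_j$. The matrix $\Theta_{j|S}$ depends on $x$ only through $x_S=(x_i)_{i\in S}$, and $|\det\Theta_{j|S}|=\prod_{i\in S}r_{ij}^{k_i}$.

We claim that, for every $T$ disjoint from $S$,
\begin{equation}\label{many}
D_{S\cup T}(x)=D_S(x)\,D_T(x^S)\prod_{j\in T}N(\Theta_{j|S},x_j).
\end{equation}
This is trivial for $S=\emptyset$. Suppose it holds for $S$, and let $T$ be disjoint from $S'$. Applying it to $T\cup\{i\}$ and to $\{i\}$ gives
\[
D_{S'\cup T}(x)=D_{S'}(x)\,D_{T\cup\{i\}}(x^S)\prod_{j\in T}N(\Theta_{j|S},x_j).
\]
Now remove $i$ from the middle factor by \eqref{one}, and use \eqref{chain}. This proves \eqref{many} for $S'$. In view of the value of $|\det\Theta_{j|S}|$, it follows that
\begin{equation}\label{cfac}
c_{S\cup T}(x)=c_S(x)\,c_T(x^S)\prod_{j\in T}J(\Theta_{j|S},x_j).
\end{equation}

\emph{Step 3: integration.} For $S\subset L$, define a function of $(x_S,x_d)$ by
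\begin{equation}\label{fS}
f_S(x)=\frac{c_S(x)}{\prod_{j\in S}F_j(s)}\left\{\frac{D_{S\cup\{d\}}(x)}{D_S(x)}\right\}^{-\nu s}
=\frac{c_S(x)\,N(\Theta_{d|S},x_d)^{-\nu s}}{\prod_{j\in S}F_j(s)} .
\end{equation}
The second equality is \eqref{many} with $T=\{d\}$. Note that $f_L=f$ and $f_\emptyset=1$. For disjoint $S,T\subset L$, formula \eqref{many} also gives
\[
\frac{D_{S\cup T\cup\{d\}}(x)}{D_{S\cup T}(x)}=\frac{D_{T\cup\{d\}}(x^S)}{D_T(x^S)}\,N(\Theta_{d|S},x_d).
\]
Together with \eqref{cfac}, this yields
\begin{equation}\label{ffac}
f_{S\cup T}(x)=f_S(x)\,f_T(x^S)\prod_{j\in T}J(\Theta_{j|S},x_j).
\end{equation}
Take $T=\{j\}$. Neither $\Theta_{j|S}$ nor $x_d^S$ depends on $x_j$. So (M3) and the definition of $F_j(s)$ give
\begin{equation}\label{marg}
\int f_{S\cup\{j\}}(x)\,d\sigma_j(x_j)=f_S(x)\int\frac{D_{\{j,d\}}(w,x_d^S)^{-\nu s}}{F_j(s)}\,d\sigma_j(w)=f_S(x).
\end{equation}
Repeating this $d-1$ times shows that $f$ integrates to one. The density is unchanged when one unitary element of $G$ acts on all coordinates. By (M1), each univariate marginal density is therefore constant.

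\emph{Step 4: the constants.} By \eqref{pair}, $r_{jd}^{2\nu k_jk_d/n}D_{\{j,d\}}^{-\nu}=J(B(b_{dj},x_d),x_j)$, which integrates to one in $x_j$. This proves (i).

For lines in $\F^n$, we have $D_{\{j,d\}}=1-(1-r_{jd}^2)\tau$, where $\tau=|V_d^*V_j|^2$ has the ${\rm Beta}(\nu/n,\nu-\nu/n)$ law under $\sigma_j$. For $S^m$, the proof of Lemma~\ref{examples} gives $D_{\{j,d\}}^{\nu}=\{1-(1-r_{jd}^2)\tau\}^m$, where $\tau=(1+\langle x_j,x_d\rangle)/2$ has the ${\rm Beta}(m/2,m/2)$ law. Part (ii) now follows from Euler's integral
\begin{equation}\label{euler}
{\rm E}(1-t\tau)^{-a}=\hyp(a,b;c;t),\qquad \tau\sim{\rm Beta}(b,c-b),\quad t<1 .
\end{equation}
Formula \eqref{torus} is the case of lines in $\R^2$.
\end{proof}

We call \eqref{dens} the determinant copula and write ${\rm DC}(q,s)$. The next result shows that Theorem~\ref{main} contains the theorem of \cite{KLLM}.

\begin{prop}\label{reduce}
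For three angles and $s=1$, the density \eqref{torus} equals \eqref{twcc} with
\[
\phi_1=q_1(q_2^2-q_3^2),\qquad\phi_2=q_2(q_3^2-q_1^2),\qquad\phi_3=q_3(q_1^2-q_2^2).
\]
Every TWCC arises in this way, after adding $\pi$ to some of the angles.
\end{prop}

\begin{proof}
Put $u_{ij}=u_i-u_j$ and $\Pi=\prod_{i<j}(q_i+q_j)^2$. Expanding the determinant gives
\[
\Delta_3=1-\tfrac12\sum_{i<j}\gamma_{ij}^2(1+\cos u_{ij})+\tfrac12\gamma_{12}\gamma_{13}\gamma_{23}\Bigl(1+\sum_{i<j}\cos u_{ij}\Bigr).
\]
The coefficient of $\cos u_{12}$ in $\Pi\Delta_3$ is
\[
2q_1q_2(q_1+q_3)(q_2+q_3)\{2q_3(q_1+q_2)-(q_1+q_3)(q_2+q_3)\}=2\phi_1\phi_2,
\]
and likewise for the other pairs. When $u_1=u_2=u_3$, formula \eqref{one} gives $\Pi\Delta_3=\prod_{i<j}(q_i-q_j)^2=(\phi_1+\phi_2+\phi_3)^2$. Hence $\Pi\Delta_3=|\sum_j\phi_jz_j|^2$ and
\[
f=\prod_{i<j}|q_i^2-q_j^2|\Big/\Bigl|\sum_j\phi_jz_j\Bigr|^2 .
\]
The radicand in \eqref{twcc} is the product of the four numbers $\phi_1\pm\phi_2\pm\phi_3$. Changing the signs of $q_2,q_3$ in $\sum_j\phi_j=(q_2-q_1)(q_3-q_1)(q_3-q_2)$ shows that this product is $\prod_{i<j}(q_i^2-q_j^2)^2$.

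For the last claim, relabel so that $|\phi_2|>|\phi_1|+|\phi_3|$. If $q_1/q_2=\tanh a$ and $q_2/q_3=\tanh a'$ with $a,a'>0$, then $(|\phi_1|\pm|\phi_3|)/|\phi_2|=\tanh(a\pm a')$. So all admissible ratios of the $|\phi_j|$ occur. A common factor cancels in \eqref{twcc}, and adding $\pi$ to $u_j$ changes the sign of $\phi_j$.
\end{proof}

Thus, for three angles and general $s$, the density is proportional to
\[
|\phi_1z_1+\phi_2z_2+\phi_3z_3|^{-2s}\,|q_1z_1-q_2z_2|^{2s-2}.
\]
By the following proposition, this family has three identifiable parameters, against two for the TWCC.

\begin{prop}
For $s\ne0$, the density \eqref{torus} determines $s$ and all the $r_{ij}$. It determines $q$ up to the maps $(q_i)\mapsto(aq_i)$ and $(q_i)\mapsto(a/q_i)$ with $a>0$.
\end{prop}

\begin{proof}
By \eqref{marg}, $f$ determines every $f_S$. As a function of $\tau=\cos^2\frac{u_j-u_d}2$, the logarithm of $f_{\{j\}}$ has first and second derivatives $s(1-r_{jd}^2)$ and $s(1-r_{jd}^2)^2$ at $\tau=0$. These determine $s$ and $r_{jd}$. When all angles are equal, $f_{\{i,j\}}/(f_{\{i\}}f_{\{j\}})=1/r_{ij}$ for $i<j<d$. Finally, $2\operatorname{artanh}r_{ij}=|\log q_i-\log q_j|$, and distances determine points of a line up to translation and reflection.
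\end{proof}

To describe the remaining marginals, put $\Psi_s(g)=\int N(g,y)^{-\nu s}\,d\sigma_d(y)$. On the circle, \eqref{euler} gives $\Psi_s(g)=\lambda_1^{-s}\,\hyp(s,\frac12;1;1-\lambda_2/\lambda_1)$, where $\lambda_1\ge\lambda_2$ are the eigenvalues of $g^*g$.

\begin{thm}\label{t:marg}
Let $X\sim{\rm DC}(q,s)$.
\begin{enumerate}
\item[(i)] For $S\subset L$, the vector $(X_S,X_d)$ follows ${\rm DC}((q_S,q_d),s)$.
\item[(ii)] For $S\subset L$, the vector $X_S$ has density $c_S(x)\Psi_s(\Theta_{d|S})/\prod_{j\in S}F_j(s)$.
\item[(iii)] If $s=1$, then $X_S$ has density $c_S$ for every $S\subset\{1,\dots,d\}$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) follows from \eqref{marg}, and (ii) by integrating \eqref{fS} over $x_d$. For (iii), formula \eqref{cfac} and (M3) give $\int c_{S\cup\{j\}}\,d\sigma_j=c_S$ for every $j\notin S$.
\end{proof}

For $s=1$, the law of $(X_i,X_j)$ therefore depends on $q$ only through $r_{ij}$. The number $\delta_{ij}=2\operatorname{artanh}r_{ij}$ is the hyperbolic distance between $q_i$ and $q_j$ in the right half-plane. On the circle, the pair has the bivariate wrapped Cauchy copula with $\rho=e^{-\delta_{ij}}$. Real $q_i$ lie on one geodesic, so in every TWCC one of the three values $|\rho|$ is the product of the other two. On complex Grassmannians the $q_i$ range over the whole half-plane. There, any three positive numbers satisfying the triangle inequalities occur as $(\delta_{12},\delta_{13},\delta_{23})$.

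\section{Properties of the determinant copula}\label{s:prop}

The assumptions of Theorem~\ref{main} remain in force throughout this section.

\subsection{Conditional distributions and regression}

Conditioning on $X_S$ acts on the other variables only through the M\"obius maps $\Theta_{j|S}$. The parameters $q_j$ and $s$ do not change.

\begin{thm}\label{t:cond}
Let $X\sim{\rm DC}(q,s)$.
\begin{enumerate}
\item[(i)] For $S\subset L$, the density of $X_d$ given $X_S=x_S$ is $N(\Theta_{d|S},\cdot)^{-\nu s}/\Psi_s(\Theta_{d|S})$. On the circle it is Jones--Pewsey with exponent $s$.
\item[(ii)] Let $S,T\subset L$ be disjoint. Given $(X_S,X_d)=(x_S,x_d)$, the vector $(\Theta_{j|S}X_j)_{j\in T}$ has the law of $X_T$ given $X_d=\Theta_{d|S}x_d$.
\item[(iii)] Let $s=1$, and let $S,T\subset\{1,\dots,d\}$ be disjoint. Then $(\Theta_{j|S}X_j)_{j\in T}$ is independent of $X_S$ and has the law of $X_T$. In particular, $X_j$ given $X_S$ has the Cauchy density $J(\Theta_{j|S},\cdot)$.
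\end{enumerate}
\end{thm}

\begin{proof}
Part (i) is read from \eqref{fS}. On the circle, $N(g,u)$ is a positive definite quadratic form in $(\cos\frac u2,\sin\frac u2)$, hence a positive multiple of $1-a\cos(u-\mu)$ with $|a|<1$. For (ii), divide \eqref{ffac} by $f_S$ and apply (M3) to each coordinate in $T$. The transformed vector has density $f_T(\cdot,x_d^S)$. This is the stated conditional density, because $X_d$ is uniform. The same argument applied to \eqref{cfac} proves (iii).
\end{proof}

Part (i) is a regression of one angle on $d-1$ others with Jones--Pewsey errors. If some regressors are not observed, the regression on the rest has the same form and the same exponent.

\subsection{Random variate generation}

\begin{thm}\label{t:sim}
The following procedure returns a draw from ${\rm DC}(q,s)$.
\begin{enumerate}
\item[Step 1.] Draw $X_d$ from $\sigma_d$ and set $Y_0=X_d$.
\item[Step 2.] For $j=1,\dots,d-1$, draw $W_j$ from the density $D_{\{j,d\}}(\cdot,Y_{j-1})^{-\nu s}/F_j(s)$ and set $Y_j=B(b_{jd},W_j)Y_{j-1}$.
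\item[Step 3.] For $j=1,\dots,d-1$, set
\begin{equation}\label{sim}
X_j=B(b_{1j}^{-1},W_1)\,B(b_{2j}^{-1},W_2)\cdots B(b_{j-1,j}^{-1},W_{j-1})\,W_j .
\end{equation}
\end{enumerate}
For $s=1$, one may instead draw independent uniform $W_1,\dots,W_d$ and apply \eqref{sim} for $j=1,\dots,d$.
\end{thm}

\begin{proof}
Let $X\sim{\rm DC}(q,s)$. With $S=(1,\dots,j-1)$, put $W_j=X_j^S$ and $Y_{j-1}=X_d^S$. Then \eqref{theta} gives both \eqref{sim} and the recursion for $Y_j$. The vectors $X_S$ and $(W_1,\dots,W_{j-1})$ determine each other. By Theorem~\ref{t:cond}(ii), the law of $W_j$ given them and $X_d$ is that of Step 2. The last claim follows in the same way from Theorem~\ref{t:cond}(iii).
\end{proof}

\subsection{Modality}

\begin{thm}
If $\X_1=\dots=\X_d$ and $s>0$, the density \eqref{dens} attains its maximum exactly on the diagonal $x_1=\dots=x_d$.
\end{thm}

\begin{proof}
Let $k$ be the common dimension. The eigenvalues of $V_j^*P_iV_j$ lie in $[0,1]$, and they all equal $1$ only if $x_i=x_j$. So \eqref{pair} gives $D_{\{i,j\}}\ge r_{ij}^{2k}$, with equality exactly when $x_i=x_j$. Since $B(b,x)x=x$, induction with \eqref{one} shows that $D_L$ attains its minimum on the diagonal. Hence $c_L$ attains its maximum there.

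In the notation of the previous proof, \eqref{chain} gives
\[
N(\Theta_{d|L},x_d)=\prod_{j<d}D_{\{j,d\}}(w_j,y_{j-1})\ge\prod_{j<d}r_{jd}^{2k}.
\]
Equality holds exactly when $w_j=y_{j-1}$ for all $j$. This means that every $w_j$ equals $x_d$, or by \eqref{sim} that every $x_j$ equals $x_d$. The claim follows from \eqref{fS} with $S=L$.
\end{proof}

\section{Parameter estimation}\label{s:est}

By \eqref{fS}, one observation contributes
\[
\log R_L-\nu\log D_L(x)-\nu s\log N(\Theta_{d|L},x_d)-\sum_{j<d}\log F_j(s)
\]
to the log-likelihood. The recursion \eqref{theta} evaluates the terms involving $x$ with $O(d^2)$ operations on matrices of size at most $n$. For fixed $q$ the model is an exponential family in $s$. The log-likelihood is therefore concave in $s$, and the Fisher information for $s$ is $\sum_{j<d}(\log F_j)''(s)$ per observation. Maximization over $q$ must be done numerically.

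\section{Two variants of the construction}\label{s:var}

\subsection{Von Mises, Fisher and Bingham marginals}

An exponential weight gives a family in which no variable is singled out. Let $\Gamma_S=[\gamma_{ij}V_i^*V_j]_{i,j\in S}$, and let $U_S$ be the block row with entries $(\re q_i)^{1/2}V_i$, $i\in S$. The Hermitian $n\times n$ matrix $M_S(x)=U_S\Gamma_S^{-1}U_S^*$ does not depend on the choice of bases. We set $M_\emptyset=0$.

\begin{thm}\label{t:exp}
Take spaces and parameters $q_i$ as in Theorem~\ref{main}, and a Hermitian $n\times n$ matrix $A$. Put
\[
h_S(x)=\frac{c_S(x)\exp\{\tr(AM_S(x))\}}{\prod_{i\in S}\zeta_i},\qquad
\zeta_i=\int\exp\{(\re q_i)\tr(AP_y)\}\,d\sigma_i(y).
\]
Then $h_{\{1,\dots,d\}}$ is a probability density. If $X$ has this density, the following hold.
\begin{enumerate}
\item[(i)] Every subvector $X_S$ has density $h_S$. In particular, $X_i$ has density $\exp\{(\re q_i)\tr(AP_i)\}/\zeta_i$.
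\item[(ii)] For all disjoint $S,T$, the vector $(\Theta_{j|S}X_j)_{j\in T}$ is independent of $X_S$ and has the law of $X_T$.
\end{enumerate}
\end{thm}

\begin{proof}
Use the notation of Step 1 in the proof of Theorem~\ref{main}, and let $\Sigma$ be the Schur complement \eqref{schur}. Block inversion gives $M_S=(\re q_i)P_i+\tilde U\Sigma^{-1}\tilde U^*$, where the $j$th block of $\tilde U$ is
\[
(\re q_j)^{1/2}V_j-(\re q_i)^{1/2}\gamma_{ij}P_iV_j=(\re q_j)^{1/2}B_jV_j=(\re q_j)^{1/2}V_{x_j'}H_j .
\]
Here we used $1-b_{ij}=2\re q_i/(\bar q_i+q_j)$. The factors $H_j$ cancel against those in $\Sigma^{-1}$, so $M_S(x)=M_{\{i\}}(x)+M_{S\setminus\{i\}}(x')$. The induction of Step 2 now gives $M_{S\cup T}(x)=M_S(x)+M_T(x^S)$. With \eqref{cfac}, we obtain
\[
h_{S\cup T}(x)=h_S(x)\,h_T(x^S)\prod_{j\in T}J(\Theta_{j|S},x_j).
\]
For $T=\{j\}$, (M3) gives $\int h_{S\cup\{j\}}\,d\sigma_j=h_S$. This proves the normalization and (i). Dividing by $h_S$ and applying (M3) to each coordinate in $T$ proves (ii).
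\end{proof}

The univariate marginals are matrix Bingham on Grassmannians, matrix Fisher on $SO(m)$, and von Mises--Fisher on spheres. On the circle, $A=\diag(1,-1)$ gives $\tr(AP_u)=\cos u$. The $i$th angle is then von Mises with mean $0$ and concentration $q_i$, and $\zeta_i=I_0(q_i)$. A real invertible $2\times2$ matrix acts on $e^{{\rm i}u}$ as a M\"obius transformation, possibly preceded by $u\mapsto-u$. So each angle, given any subset of the others, has a Kato--Jones distribution \cite{KJ}, the M\"obius image of a von Mises law.

\subsection{Other correlation matrices}

We now ask what happens when $[\gamma_{ij}]$ is replaced by another matrix. We consider $s=1$ and lines in $\F^n$, $n\ge2$, with unit vectors $v_i$. Put $\beta=\dim_\R\F$, so that $\nu=\beta n/2$. Let $C$ be a positive definite $d\times d$ matrix over $\F$ with unit diagonal, and let $C_S$ denote its principal submatrices. The function $D^C=\det[C_{ij}v_i^*v_j]$ is positive by the Schur product theorem. Let $p_C$ be the density proportional to $(D^C)^{-\nu}$. By invariance it is a copula.

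\begin{thm}\label{t:conv}
For lines in $\F^n$ the following hold.
\begin{enumerate}
\item[(i)] Let $d=3$ and $\Lambda=\prod_{i<j}(1-|C_{ij}|^2)$. Then
\[
\int(D^C)^{-\nu}\,d\sigma^3=\Lambda^{-\beta/2}\;\hyp\Bigl(\frac\beta2,\frac\beta2;\nu;1-\frac{\det C}{\Lambda}\Bigr).
\]
\item[(ii)] Let $d\ge2$, and suppose that $C$ has no zero entry. The marginal of $p_C$ on $S$ equals $p_{C_S}$ for every $S$ if and only if $C_{ij}=\bar\epsilon_i\epsilon_j\gamma_{ij}$ for some distinct $q_i\in\F$ with positive real parts and some $\epsilon_i\in\F$ of modulus one.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\Gamma=[C_{ij}v_i^*v_j]_{i,j\in L}$, and let $W$ have columns $C_{di}v_i$, $i\in L$. Then $D^C=D^{C_L}\,v_d^*\Sigma v_d$ with $\Sigma=I-W\Gamma^{-1}W^*$. This matrix is positive definite because $D^C>0$ for every $v_d$. Define the partial correlations
\[
\tilde C_{ij}=\frac{C_{ij}-C_{id}C_{dj}}{\{(1-|C_{id}|^2)(1-|C_{jd}|^2)\}^{1/2}},\qquad i,j\in L .
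\]
We have
\[
\det\Sigma=\frac{\det(\Gamma-W^*W)}{\det\Gamma}=\frac{D^{\tilde C}}{D^{C_L}}\prod_{i<d}(1-|C_{id}|^2).
\]
By (M3) with $g=\Sigma^{1/2}$,
\begin{equation}\label{genC}
\int(D^C)^{-\nu}\,d\sigma(x_d)=(D^{C_L})^{-\nu}\left(\frac{D^{\tilde C}}{D^{C_L}}\right)^{-\beta/2}\prod_{i<d}(1-|C_{id}|^2)^{-\beta/2}.
\end{equation}

\emph{Proof of (i).} Put $r=(1-|C_{12}|^2)^{1/2}$ and $\tilde r=(1-|\tilde C_{12}|^2)^{1/2}$. Then $\tilde r^2/r^2=\det C/\Lambda$. With $g=B(r,x_1)$, the chain rule gives
\[
(D^{C_L})^{-\nu}=r^{-\beta}J(g,x_2),\qquad D^{\tilde C}/D^{C_L}=N(B(\tilde r/r,x_1),gx_2).
\]
Integrate \eqref{genC} over $x_2$, using (M3) and then \eqref{euler}. The result is the stated constant.

\emph{Proof of (ii).} The factors $\epsilon_i$ do not change $D^C$, so sufficiency is Theorem~\ref{t:marg}(iii). For necessity, apply \eqref{genC} to $C_{S\cup\{d\}}$. It shows that $D^{\tilde C_S}/D^{C_S}$ is constant for each $S\subset L$. For $S=\{i,j\}$, this forces $|\tilde C_{ij}|=|C_{ij}|$.

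For $S=\{i,j,l\}$, it then follows that
\[
D^{\tilde C_S}-D^{C_S}=2\re\{(\tilde C_{ij}\tilde C_{jl}\tilde C_{li}-C_{ij}C_{jl}C_{li})\,\omega\},\qquad
\omega=(v_i^*v_j)(v_j^*v_l)(v_l^*v_i).
\]
Taking $v_i\perp v_j$ shows that the constant ratio is $1$. The values of $\omega$ span $\F$ over $\R$, so the two triple products agree. Thus the numbers $\eta_{ij}=\tilde C_{ij}/C_{ij}$ have modulus one and satisfy $\eta_{ij}=\bar\eta_{1i}\eta_{1j}$.

Put $a_i=\eta_{1i}(1-|C_{id}|^2)^{1/2}$ for $i<d$, and $a_d=0$. Then $|a_i|<1$ and $C_{ij}-C_{id}C_{dj}=\bar a_ia_jC_{ij}$ for all $i,j\le d$. With $q_i=(1+a_i)/(1-a_i)$ and $e_i=\sqrt2\,C_{di}/(1-a_i)$, this reads
\[
C_{ij}=\frac{C_{id}C_{dj}}{1-\bar a_ia_j}=\frac{\bar e_ie_j}{\bar q_i+q_j}.
\]
The unit diagonal gives $|e_i|^2=2\re q_i$, so we may take $\epsilon_i=e_i/|e_i|$. The $q_i$ are distinct because $|C_{ij}|<1$ for $i\ne j$.
\end{proof}

On the circle, the constant in (i) is a complete elliptic integral, as for the generalized TWCC in the supplement of \cite{KLLM}.

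\section{Discussion}\label{s:disc}

The explicit constant of the trivariate wrapped Cauchy copula comes from one property of its determinant: removing a variable leaves a determinant of the same kind, evaluated at M\"obius images of the other variables. This property holds on every space of Lemma~\ref{examples}, and it is compatible with power and exponential weights. The resulting families are normalized by one-variable integrals and can be sampled one coordinate at a time.

The models have one parameter $q_i$ for each variable, so they cannot reproduce an arbitrary pattern of pairwise dependence. For projective spaces and matrices without zero entries, Theorem~\ref{t:conv}(ii) shows that this restriction is forced if the densities $p_C$ are to be consistent under marginalization. In Theorem~\ref{t:exp}, the same $q_i$ also fix the ratios of the marginal concentrations. We have not evaluated the constant of the general pairwise cosine model for $d\ge4$ suggested in the supplement of \cite{KLLM}, and the fit of the new families to data remains to be studied.

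\begin{thebibliography}{99}
\bibitem{CLC} G. Carri\`ere, A. Lh\'eritier and F. Cazals. Circula-based multivariate distributions on the flat torus, with applications in structural biology. arXiv:2605.12577, 2026.
\bibitem{Chi} Y. Chikuse. The matrix angular central Gaussian distribution. \emph{J. Multivariate Anal.} 33:265--274, 1990.
\bibitem{GV} V. M. Goncharenko and A. P. Veselov. Yang--Baxter maps and matrix solitons. arXiv:math-ph/0303032, 2003.
\bibitem{Hua} L. K. Hua. \emph{Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains}. American Mathematical Society, 1963.
\bibitem{JP} M. C. Jones and A. Pewsey. A family of symmetric distributions on the circle. \emph{J. Amer. Statist. Assoc.} 100:1422--1428, 2005.
\bibitem{JPK} M. C. Jones, A. Pewsey and S. Kato. On a class of circulas: copulas for circular distributions. \emph{Ann. Inst. Statist. Math.} 67:843--862, 2015.
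\bibitem{Jupp} P. E. Jupp. Copulae on products of compact Riemannian manifolds. \emph{J. Multivariate Anal.} 140:92--98, 2015.
\bibitem{KS} T. Kailath and A. H. Sayed. Displacement structure: theory and applications. \emph{SIAM Review} 37:297--386, 1995.
\bibitem{K09} S. Kato. A distribution for a pair of unit vectors generated by Brownian motion. \emph{Bernoulli} 15:898--921, 2009.
\bibitem{KJ} S. Kato and M. C. Jones. A family of distributions on the circle with links to, and applications arising from, M\"obius transformation. \emph{J. Amer. Statist. Assoc.} 105:249--262, 2010.
\bibitem{KLLM} S. Kato, C. Ley, S. Loizidou and K. V. Mardia. The trivariate wrapped Cauchy copula. arXiv:2401.10824, 2024.
\bibitem{KMI} S. Kato, G. Mastrantonio and M. Ishikawa. An interpretable family of projected normal distributions and a related copula model for Bayesian analysis of hypertoroidal data. arXiv:2508.16432, 2025.
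\bibitem{KM} S. Kato and P. McCullagh. Some properties of a Cauchy family on the sphere derived from the M\"obius transformations. \emph{Bernoulli} 26:3224--3248, 2020.
\bibitem{KP} S. Kato and A. Pewsey. A M\"obius transformation-induced distribution on the torus. \emph{Biometrika} 102:359--370, 2015.
\bibitem{KLPW} B. Ko{\l}odziejek, G. Letac, M. Piccioni and J. Weso{\l}owski. Probability laws associated to the independence preserving quadrirational Yang--Baxter maps -- the ultimate case. arXiv:2501.17007, 2025.
\bibitem{MJ} K. V. Mardia and P. E. Jupp. \emph{Directional Statistics}. Wiley, 2000.
\bibitem{Pot} V. P. Potapov. The multiplicative structure of $J$-contractive matrix functions. \emph{Trudy Moskov. Mat. Obshch.} 4:125--236, 1955.
\bibitem{SU} M. Sasada and R. Uozumi. Yang--Baxter maps and independence preserving property. arXiv:2212.00963, 2022.
\bibitem{Wro} J. Wr\'oblewska. A note on some extensions of the matrix angular central Gaussian distribution. arXiv:2010.03243, 2020.
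\end{thebibliography}

\end{document}
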